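# A Short Convergence Proof for Information-Geometric Optimization with Standardized Fitness on the Ellipsoid Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flow of information-geometric optimization (IGO) is considered in continuous time, for an infinite population, Gaussian sampling, and locally standardized fitness. The objective is a quadratic function with negative definite Hessian in $N$ dimensions. The main theorem of Beyer (2014) states that the mean then approaches the maximizer exponentially at rate $\sqrt{2/N}$, and that the covariance matrix decays at the same rate while becoming proportional to the inverse Hessian. A short proof is given. The flow follows the Boltzmann reweightings of the initial Gaussian, and the elapsed time is the integral of the fitness standard deviation along this curve. Expanding that integral yields the theorem. No entry of the Fisher matrix is calculated, and the fitness values are not assumed to be normally distributed. The proof also provides an error term and a constant prefactor. This prefactor is missing from the original formulas, which in general do not hold as asymptotic equalities without it.

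**Keywords**

Boltzmann Distribution, Convergence Rate, Evolution Strategies, Information Geometry, Natural Gradient

## 1 Introduction

Evolution Strategies (ESs) with covariance matrix adaptation have long been observed to learn the shape of a quadratic objective function and then to converge linearly. Natural evolution strategies (Wierstra et al., 2008) and the IGO framework (Ollivier et al., 2017) provide ordinary differential equations (ODEs) in which this behavior can be studied. Convergence for isotropic mutations was shown by Glasmachers (2012) and Akimoto et al. (2012). Akimoto (2012) proved that a deterministic iteration with specially normalized step sizes learns the inverse Hessian up to a factor. For discrete-time IGO with quantile weights, Kimura and Akimoto (2026) proved that the covariance matrix tends to zero and, under additional assumptions, that the mean converges.

An explicit asymptotic law for the flow with full covariance matrix and standardized fitness is given in Theorem 3 of Beyer (2014), referred to below as [B].¹ Its derivation has four stages:

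1. The Gaussian Fisher matrix is calculated and inverted, Eqs. (35)–(41).
2. The search gradient is calculated from a normal approximation of the fitness distribution, Eqs. (72)–(92).
3. The resulting ODE system is reduced to a nonlinear scalar equation, Eqs. (95)–(107).
4. That equation is replaced by its limiting form, without an error estimate, Eqs. (108)–(112).

In this paper the order is reversed: the path of the flow is written down first, as a product of two Gaussian functions. Differentiating it produces the ODE system and at the same time shows that the path solves this system up to a change of time. This replaces the first three stages. The fourth is replaced by the integration of $\sqrt{N/2}/\beta+\mathcal O(\beta^{-2})$.

The ingredients have precedents. The link between natural gradients, replicator dynamics, and Boltzmann distributions is discussed by Harper (2009), Malagò et al. (2011), and Otwinowski et al. (2020). Reading off a natural gradient from an expansion in score functions is an idea found in Kakade (2001). For unstandardized quadratic fitness, the Gaussian flow was studied by Cressman et al. (2006) and Jaćimović (2022), and Anderson et al. (2024) verified its closed form by differentiation. The same curve appears in [B], in Eqs. (102) and (106), as an outcome of stage 3. Raising an inverse temperature at a speed inversely proportional to the fitness standard deviation is the selection schedule of Mahnig and Mühlenbein (2001); see also Salamon et al. (1988). The contribution here is to combine these ideas into a short and complete proof, which also corrects the constant.

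Section 2 introduces the model and the statement to be proven. Section 3 contains the whole proof. The prefactor and two other utilities are discussed in Sect. 4, and Sect. 5 concludes.

¹ Equation and theorem numbers of [B] refer to its revised version of 2020. No result of [B] is used in the proof.

## 2 The IGO Model in Brief

### 2.1 The Flow with Standardized Fitness

The function to be maximized on $\mathbb R^N$ is the ellipsoid model

$$f(\boldsymbol x)=\boldsymbol a^{\mathrm T}\boldsymbol x-\boldsymbol x^{\mathrm T}\mathbf Q\boldsymbol x=f(\hat{\boldsymbol x})-(\boldsymbol x-\hat{\boldsymbol x})^{\mathrm T}\mathbf Q(\boldsymbol x-\hat{\boldsymbol x}),\qquad \hat{\boldsymbol x}=\tfrac12\mathbf Q^{-1}\boldsymbol a, \tag{1}$$

where $\mathbf Q$ is symmetric positive definite. Offspring are drawn from $\mathcal N(\hat{\boldsymbol x}+\boldsymbol z,\mathbf C)$ with $\mathbf C$ symmetric positive definite. That is, $\boldsymbol z$ is the deviation of the mean from the maximizer. The density is denoted by $p(\boldsymbol x|\boldsymbol\theta)$, where $\boldsymbol\theta$ lists the components of $\boldsymbol z$ and the entries $C_{ij}$ with $i\le j$. Given a utility $W$, the IGO flow is defined by

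$$\frac{\mathrm d\boldsymbol\theta}{\mathrm dt}=\boldsymbol{\mathcal I}^{-1}\int W(\boldsymbol x|\boldsymbol\theta)\,\nabla_{\boldsymbol\theta}p\;\mathrm d^N\boldsymbol x,\qquad \boldsymbol{\mathcal I}=\int(\nabla_{\boldsymbol\theta}\ln p)(\nabla_{\boldsymbol\theta}\ln p)^{\mathrm T}p\;\mathrm d^N\boldsymbol x, \tag{2}$$

with the positive definite Fisher matrix $\boldsymbol{\mathcal I}$. The utility of interest is the standardized fitness

$$W(\boldsymbol x|\boldsymbol\theta)=\frac{f(\boldsymbol x)-\overline f(\boldsymbol\theta)}{\sigma_f(\boldsymbol\theta)}, \tag{3}$$

where $\overline f$ and $\sigma_f$ are the mean and the standard deviation of $f$ under $p(\cdot|\boldsymbol\theta)$. The latter is given by²

$$\sigma_f^2=4\boldsymbol z^{\mathrm T}\mathbf Q\mathbf C\mathbf Q\boldsymbol z+2\,\mathrm{Tr}[(\mathbf Q\mathbf C)^2]>0. \tag{4}$$

Theorem 3 of [B] concerns the system

$$\frac{\mathrm d\boldsymbol z}{\mathrm dt}=-\frac{2\mathbf C\mathbf Q\boldsymbol z}{\sigma_f},\qquad \frac{\mathrm d\mathbf C}{\mathrm dt}=-\frac{2\mathbf C\mathbf Q\mathbf C}{\sigma_f},\qquad \boldsymbol z(0)=\boldsymbol z_0,\quad\mathbf C(0)=\mathbf C_0, \tag{5}$$

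which is Eq. (93) there. Lemma 1 below shows that (5) is exactly the flow (2) with utility (3).

² Write $\boldsymbol x=\hat{\boldsymbol x}+\boldsymbol z+\mathbf A\boldsymbol\xi$ with $\mathbf A=\mathbf C^{1/2}$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. Then $f=\text{const}-2\boldsymbol z^{\mathrm T}\mathbf Q\mathbf A\boldsymbol\xi-\boldsymbol\xi^{\mathrm T}\mathbf A\mathbf Q\mathbf A\boldsymbol\xi$. The two random terms are uncorrelated because odd moments vanish. The first has variance $4\boldsymbol z^{\mathrm T}\mathbf Q\mathbf C\mathbf Q\boldsymbol z$. The second has variance $2\sum_i\lambda_i^2=2\,\mathrm{Tr}[(\mathbf Q\mathbf C)^2]$, where the $\lambda_i>0$ are the eigenvalues of $\mathbf A\mathbf Q\mathbf A$.

### 2.2 The Asymptotic Law and Its Missing Constant

Throughout, $\tau:=\sqrt{N/2}$. The assertion in [B] is that, for $t\to\infty$,

$$\mathbf C(t)\simeq\mathbf Q^{-1}\mathrm e^{-t/\tau},\qquad \boldsymbol z(t)\simeq\mathbf Q^{-1}\mathbf C_0^{-1}\boldsymbol z_0\,\mathrm e^{-t/\tau}. \tag{6}$$

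If $\simeq$ means asymptotic equality, then (6) needs a correction. For $\boldsymbol z_0=\mathbf 0$ and $\mathbf C_0=c\,\mathbf Q^{-1}$ with any $c>0$, insertion shows that (5) is solved by $\boldsymbol z(t)=\mathbf 0$ and $\mathbf C(t)=c\,\mathbf Q^{-1}\mathrm e^{-t/\tau}$. A positive factor depending on the initial state is therefore unavoidable. In [B] it is lost in stage 4, since the limiting equation determines its solution only up to such a factor.

It will be shown that this is the only correction needed: both formulas in (6) hold with one common factor $\mathrm e^{t_0/\tau}$, that is, after a shift of the time origin by $t_0$.

## 3 On the Dynamics of IGO with Standardized Fitness

### 3.1 The Path and Its Differential Equation

Let the initial density be reweighted by the Boltzmann factor $\mathrm e^{\beta f}$ with $\beta\ge0$. With $\boldsymbol y=\boldsymbol x-\hat{\boldsymbol x}$, the logarithm of the product is

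$$-\tfrac12\boldsymbol y^{\mathrm T}(\mathbf C_0^{-1}+2\beta\mathbf Q)\boldsymbol y+\boldsymbol y^{\mathrm T}\mathbf C_0^{-1}\boldsymbol z_0$$

up to terms independent of $\boldsymbol x$. After normalization one thus obtains the Gaussian whose parameters $\boldsymbol\theta_\beta$ are

$$\mathbf C_\beta:=(\mathbf C_0^{-1}+2\beta\mathbf Q)^{-1},\qquad \boldsymbol z_\beta:=\mathbf C_\beta\mathbf C_0^{-1}\boldsymbol z_0. \tag{7}$$

The rule for differentiating an inverse matrix gives

$$\frac{\mathrm d\boldsymbol z_\beta}{\mathrm d\beta}=-2\mathbf C_\beta\mathbf Q\boldsymbol z_\beta,\qquad \frac{\mathrm d\mathbf C_\beta}{\mathrm d\beta}=-2\mathbf C_\beta\mathbf Q\mathbf C_\beta. \tag{8}$$

These are the numerators in (5). The reason for this agreement is given by

**Lemma 1 (IGO follows the Boltzmann path).** *Let $f$ be given by (1), and let $W=(f-b(\boldsymbol\theta))/s(\boldsymbol\theta)$ with any baseline $b$ and any scale $s>0$. Then the Gaussian IGO equation (2) reads $\mathrm d\boldsymbol z/\mathrm dt=-2\mathbf C\mathbf Q\boldsymbol z/s$ and $\mathrm d\mathbf C/\mathrm dt=-2\mathbf C\mathbf Q\mathbf C/s$. In particular, the utility (3) yields the system (5).*

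*Proof.* Take the current state as $\boldsymbol\theta_0$, and let $\boldsymbol v$ be the velocity (8) at $\beta=0$. By construction, $\ln p(\boldsymbol x|\boldsymbol\theta_\beta)-\ln p(\boldsymbol x|\boldsymbol\theta_0)-\beta f(\boldsymbol x)$ does not depend on $\boldsymbol x$. Differentiating at $\beta=0$ gives

$$f(\boldsymbol x)=(\nabla_{\boldsymbol\theta}\ln p)^{\mathrm T}\boldsymbol v+\text{const}.$$

Multiply by $\nabla_{\boldsymbol\theta}p=p\,\nabla_{\boldsymbol\theta}\ln p$ and integrate over $\boldsymbol x$. Constants, including $b$, drop out because $\int\nabla_{\boldsymbol\theta}p\,\mathrm d^N\boldsymbol x=\nabla_{\boldsymbol\theta}1=\mathbf 0$. Hence $\int W\,\nabla_{\boldsymbol\theta}p\,\mathrm d^N\boldsymbol x=\boldsymbol{\mathcal I}\boldsymbol v/s$, and (2) becomes $\mathrm d\boldsymbol\theta/\mathrm dt=\boldsymbol v/s$. □

### 3.2 On the Time Evolution Along the Path

It remains to determine how fast the path is traversed. Let $\sigma_\beta:=\sigma_f(\boldsymbol\theta_\beta)$. The following proof uses only (4), (7), and (8). A reader who takes (5) as given does not need Lemma 1.

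**Theorem 1 (Asymptotic dynamics of IGO with standardized fitness).** *Let $N\ge1$, let $\mathbf Q$ and $\mathbf C_0$ be symmetric positive definite $N\times N$ matrices, and let $\boldsymbol z_0\in\mathbb R^N$. The system (5) has a unique solution, which exists for all $t\ge0$. Its matrix $\mathbf C(t)$ is positive definite, and $\boldsymbol z(t)=\mathbf C(t)\mathbf C_0^{-1}\boldsymbol z_0$. With $\tau=\sqrt{N/2}$, one has for $t\to\infty$*

$$\boxed{\mathbf C(t)=\mathbf Q^{-1}\,\mathrm e^{-(t-t_0)/\tau}+\mathcal O(\mathrm e^{-2t/\tau})} \tag{9}$$

*and*

$$\boxed{\boldsymbol z(t)=\mathbf Q^{-1}\mathbf C_0^{-1}\boldsymbol z_0\,\mathrm e^{-(t-t_0)/\tau}+\mathcal O(\mathrm e^{-2t/\tau}),} \tag{10}$$

*where $t_0$ is the convergent integral*

$$t_0=\int_0^\infty\Big(\sigma_\beta-\frac{2\tau}{1+2\beta}\Big)\mathrm d\beta. \tag{11}$$

*The constants in the $\mathcal O$ terms depend on $\mathbf Q$, $\mathbf C_0$, and $\boldsymbol z_0$.*

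*Proof.* Since $\sigma_\beta$ is continuous and positive, the function

$$T(\beta):=\int_0^\beta\sigma_r\,\mathrm dr$$

has an inverse $\beta(t)$ with $\mathrm d\beta/\mathrm dt=1/\sigma_\beta$. By (8) and the chain rule, $\boldsymbol\theta_{\beta(t)}$ solves (5) on the range of $T$. It is the only solution, because the right-hand side of (5) is smooth for positive definite $\mathbf C$.

For $\beta\to\infty$, Eq. (7) gives

$$\mathbf C_\beta=\frac1{2\beta}\Big(\mathbf Q+\frac{\mathbf C_0^{-1}}{2\beta}\Big)^{-1}=\frac{\mathbf Q^{-1}}{2\beta}+\mathcal O(\beta^{-2}),\qquad \boldsymbol z_\beta=\mathcal O(\beta^{-1}). \tag{12}$$

The first term in (4) is therefore $\mathcal O(\beta^{-3})$, and the second is $2N/(2\beta)^2+\mathcal O(\beta^{-3})$. Consequently,

$$\sigma_\beta=\frac\tau\beta+\mathcal O(\beta^{-2}). \tag{13}$$

Thus the integrand in (11) is $\mathcal O(\beta^{-2})$. The integral converges, its tail beyond $\beta$ is $\mathcal O(\beta^{-1})$, and

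$$T(\beta)=\tau\ln(1+2\beta)+t_0+\mathcal O(\beta^{-1})=\tau\ln(2\beta)+t_0+\mathcal O(\beta^{-1}). \tag{14}$$

Hence the range of $T$ is $[0,\infty)$, and $\beta(t)\to\infty$. Exponentiating (14) at $\beta=\beta(t)$ yields

$$\frac1{2\beta}=\mathrm e^{-(t-t_0)/\tau}\big(1+\mathcal O(\beta^{-1})\big),$$

and in particular $\beta^{-1}=\mathcal O(\mathrm e^{-t/\tau})$. Inserting both relations into (12) gives (9). Multiplying (9) from the right by $\mathbf C_0^{-1}\boldsymbol z_0$ gives (10). □

## 4 Discussion

### 4.1 The Time Constant and the Time Shift

Equation (13) explains the time constant. For large $\beta$, the search distribution is close to $\mathcal N(\hat{\boldsymbol x},(2\beta\mathbf Q)^{-1})$. Under this distribution, $2\beta\,(f(\hat{\boldsymbol x})-f)$ is a $\chi^2_N$ variate whatever $\mathbf Q$ is. The constant $\tau$ is half of its standard deviation $\sqrt{2N}$.

The shift $t_0$ has a closed form if $\mathbf C_0=c\,\mathbf Q^{-1}$. Put $M^2=\boldsymbol z_0^{\mathrm T}\mathbf C_0^{-1}\boldsymbol z_0$ and $u=1/(1+2c\beta)$. Then $\mathbf C_\beta=cu\,\mathbf Q^{-1}$, $\boldsymbol z_\beta=u\boldsymbol z_0$, and $\sigma_\beta\,\mathrm d\beta=-\sqrt{\tau^2+M^2u}\;\mathrm du/u$. Taking the limit of $T(\beta)-\tau\ln(2\beta)$, and writing $R=\sqrt{\tau^2+M^2}$, one obtains

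$$t_0=\tau\ln c+\int_0^1\frac{\sqrt{\tau^2+M^2u}-\tau}{u}\,\mathrm du=\tau\ln c+2(R-\tau)-2\tau\ln\frac{R+\tau}{2\tau}. \tag{15}$$

For $M=0$ this reproduces the example of Sect. 2.2. For fixed $c$ and $N$, one has $t_0/(2M)\to1$ as $M\to\infty$. The factor missing from (6) can therefore be exponentially large in the initial Mahalanobis distance to the maximizer.

### 4.2 Two Other Utilities

For the raw fitness $W=f$, Lemma 1 applies with $s=1$, so that $\beta=t$. Equation (7) then reads

$$\mathbf C(t)=(\mathbf C_0^{-1}+2t\mathbf Q)^{-1},\qquad \boldsymbol z(t)=(\mathbf I+2t\,\mathbf C_0\mathbf Q)^{-1}\boldsymbol z_0.$$

These are the solutions in Theorems 1 and 2 of [B], and (12) is their $1/t$ law. The sublinear flow and the linearly convergent flow thus visit the same distributions. They differ only in whether $\beta$ grows linearly or exponentially in time.

Truncation selection is modeled in [B] by a system derived under the normal approximation, Eq. (135) there. For the truncation ratio $1/2$, that system is (5) with both right-hand sides multiplied by $\sqrt{2/\pi}$. Theorem 1 applies to it with $t$ replaced by $\sqrt{2/\pi}\,t$, which gives the rate $2/\sqrt{\pi N}$. Other ratios, which [B] treats by an *Ansatz*, are not covered here.

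## 5 Conclusions

On the ellipsoid model, the Gaussian IGO flow with standardized fitness reweights its initial distribution by $\mathrm e^{\beta f}$ and raises $\beta$ at the speed $1/\sigma_f$. Since $\sigma_f$ behaves like $\sqrt{N/2}/\beta$, the inverse temperature $\beta$ grows exponentially. The rate, the limiting shape of the covariance matrix, and the asymptotic form of the mean all follow from this, in every dimension and for every initial state with positive definite covariance matrix.

The hypothesis of normally distributed fitness values in Theorem 3 of [B] is not needed for the utility (3). It still plays a role when (3) is interpreted as the large-population limit of the rank-based weights of Arnold (2006). That interpretation is approximate, since $f$ is bounded above and hence not exactly normal. No claim is made here about exact rank-based flows or about finite populations.
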